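# The Shrinking Law of Randomized Smoothing for Many Classes and General Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing moves decision boundaries, so that some classes gain volume at the expense of others. Mohapatra et al. (2021) proved this for Gaussian noise by enclosing one class in a ball or a cone. We determine the motion of the whole partition under repeated smoothing with small noise. The result holds in every dimension, for any number of classes, and for smooth noise with no rotational symmetry. We prove that 1) if the noise level is occasionally increased by an explicit rule, the classifiers converge along a subsequence to an anisotropic multi-class Brakke flow with quantized multiplicity, for all time and with no energy-convergence assumption; 2) every class gains or loses volume at the rate given by the curvature of this flow, and only one class survives. As a consequence, multi-class anisotropic Brakke flows exist in every dimension for every smooth, strictly zonoidal anisotropy.

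## 1 INTRODUCTION

Randomized smoothing replaces a prediction by a vote over noisy copies of the input [Lecuyer et al., 2019; Cohen et al., 2019]. The vote can be certified, but it defines a different classifier. Mohapatra et al. (2021) showed that bounded and narrow decision regions shrink under it, and that noise augmentation need not repair the damage. They treated one class at a time, regarded the full partition as intractable, and left other noise distributions for later work.

We study the full partition under general noise. Repeated smoothing is the threshold dynamics of Merriman, Bence and Osher (1992), so one expects a curvature flow in the limit. Two standard tools for proving this are unavailable. With three or more classes there is no comparison principle. For anisotropic noise there is no monotonicity formula.

Section 2 gives the background, and Section 3 gives two examples. Section 4 states the results, and Section 5 applies them to class-wise bias and augmentation. The proofs are in the supplementary materials.

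**Table 1: A guide to the results.**

| question | answer | statement |
|---|---|---|
| how does the partition move? | by anisotropic Brakke flow | Theorem 1 |
| what replaces monotonicity? | an inequality that tolerates $L^1$ errors | Theorem 2 |
| which anisotropies occur? | all smooth, strictly zonoidal ones | Corollary 1 |
| what happens to each class? | a volume law and finite-time vanishing | Corollary 2 |

## 2 BACKGROUND

### 2.1 Randomized Smoothing

Let $d\ge2$. Labels are distinct unit vectors $p_1,\dots,p_c$, and confusing $p$ with $q$ costs $\tau(p,q)=1-p\cdot q$. We assume that $\tau$ satisfies the strict triangle inequality on distinct labels. One-hot labels give the 0–1 loss.

The noise $Z$ has a density $K$ such that

$$K>0,\qquad K=\phi*\phi\quad\text{for a real, even Schwartz function }\phi\text{ with }\textstyle\int\phi=1. \tag{1}$$

Examples are Gaussian noise, product logistic noise, and product Laplace noise plus an arbitrarily small Gaussian. Write $\psi_\sigma=\sigma^{-d}\psi(\cdot/\sigma)$. A classifier is a measurable map $f:\mathbb R^d\to\{p_1,\dots,p_c\}$. Its smoothed version is

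$$S_\sigma f(x)=\arg\min_{p_j}\ \mathbb E\,\tau(p_j,f(x+\sigma Z)),$$

with ties broken by index. For one-hot labels this is the usual plurality vote.

### 2.2 Data Augmentation

Suppose that the data are uniformly spread and labelled by $f$. The augmentation risk of a classifier $\hat f$ is $\int\mathbb E\,\tau(\hat f(x+\sigma Z),f(x))\,dx$. Since $K$ is even, this risk is minimized by $S_\sigma f$. Ideal augmented training and smoothed inference are therefore the same operation.

We use the normalized risk

$$\mathcal R_\sigma(f)=\sigma^{-1}\int\mathbb E\,\tau(f(x),f(x+\sigma Z))\,dx .$$

Esedoğlu and Otto (2015) observed that it does not increase when $f$ is smoothed or when $\sigma$ is multiplied by an integer.

### 2.3 Threshold Dynamics

For two classes, convergence to a viscosity solution follows from the comparison principle [Evans, 1993; Barles and Georgelin, 1995; Ishii et al., 1999]. For many classes, Laux and Otto (2016, 2020) proved convergence for Gaussian noise, *assuming* that the risks converge to the interface energy of the limit. Laux and Lelmi (2022) use the same assumption. Fuchs and Laux (2022) verify it for two classes with a mean convex boundary.

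Isotropic multi-class Brakke flows were constructed by Kim and Tonegawa (2017) and Stuvard and Tonegawa (2024). Laux and Takasao (2026) obtain them from an Allen–Cahn system. De Gennaro and Stuvard (2026) study the Brakke structure of flat flows of sets. Antonini et al. (2026) treat anisotropic flow in all dimensions under a non-fattening assumption. We know of no earlier construction of multi-class anisotropic Brakke flows in all dimensions.

## 3 TWO MOTIVATING EXAMPLES

These examples are not used in the proofs. Define

$$F(\xi)=\mathbb E|\xi\cdot Z|,\qquad \kappa(\nu)=\int_{\nu^\perp}K\quad(|\nu|=1).$$

### 3.1 A Curved Boundary

Consider two classes separated by a smooth surface with normal $\nu$ and second fundamental form $A$. To leading order, one vote moves the surface by $\sigma^2\,\nabla^2F(\nu):A/(4\kappa(\nu))$. For Gaussian noise this is $\sigma^2/2$ times the mean curvature. The calculation says nothing about junctions or collisions.

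### 3.2 A Thin Layer

Let one class be a slab of width $a\sigma$ inside another, with the 0–1 loss. Its risk per unit area is $2\,\mathbb E\min(|\nu\cdot Z|,a)$. This can be any number between $0$ and $2F(\nu)$, so structure at the scale of the noise need not behave like a whole number of interfaces. Such structure is detectable, because tripling $\sigma$ replaces $a$ by $a/3$ and lowers the risk.

## 4 THEORETICAL CHARACTERIZATION OF THE LIMITING MOTION

**Problem Formulation.** For a partition of finite perimeter with interfaces $\Sigma_{ij}$, put

$$P[f]=\sum_{i<j}\tau(p_i,p_j)\,F(\nu)\,\mathcal H^{d-1}|_{\Sigma_{ij}} .$$

Fix an initial classifier $f^0$ with $E_0=P[f^0](\mathbb R^d)<\infty$. No other regularity is assumed.

**Definition 1 (Repeated Smoothing).** Choose an initial level $\sigma=\underline\sigma$ and a tolerance $\varepsilon\in(0,1)$, and set $t_0=0$. At step $n$:

1. While $\mathcal R_{3\sigma}(f^n)<\mathcal R_\sigma(f^n)-\varepsilon$, replace $\sigma$ by $3\sigma$.
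2. Set $\sigma_n=\sigma$, $f^{n+1}=S_\sigma f^n$ and $t_{n+1}=t_n+\sigma^2$.

A quantity indexed by $n$ is regarded as constant on $[t_n,t_{n+1})$.

Slicing along lines gives $\mathcal R_\sigma(f^0)\le E_0$, and the risk never increases. The level is therefore tripled at most $E_0/\varepsilon$ times, and it stays below $\bar\sigma=3^{E_0/\varepsilon}\underline\sigma$. We let

$$\varepsilon\to0,\qquad\bar\sigma\to0. \tag{2}$$

One choice is $\varepsilon=1/\log\log(1/\underline\sigma)$. The ratio $\bar\sigma/\underline\sigma$ may diverge as slowly as one wishes.

### 4.1 The Shrinking Law

Let $\Theta$ be the set of finite sums of the numbers $\tau(p_i,p_j)$. For one-hot labels it is the set of nonnegative integers.

**Theorem 1.** *Every sequence of runs satisfying (2) has a subsequence such that, for every $t\ge0$, the classifiers converge in $L^1_{\rm loc}$ to a classifier $f(t)$, and the integrands of their risks converge weakly to a measure $\mu_t$. The limit has the following properties.*

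1. ***Structure.** For almost every $t$, we have $\mu_t=F(\nu)\lambda_t$ with $\lambda_t=\theta_t\mathcal H^{d-1}|_{M_t}$. Here $M_t$ is countably rectifiable with normal $\nu$, and $\theta_t$ takes values in $\Theta$.*

2. ***Curvature.** There is a normal field $h\in L^2(\lambda_t\,dt)$ such that, for almost every $t$ and all $X\in C_c^1$,*
$$\int\big(F(\nu)I-\nu\otimes\nabla F(\nu)\big):\nabla X\,d\lambda_t=-\int h\cdot X\,d\lambda_t .$$

3. ***Brakke's inequality.** Put $v=h/(4\kappa(\nu))$. For all $0\le t<t'$ and all smooth, compactly supported $\zeta(x,r)\ge0$,*
$$\mu_{t'}(\zeta)-\mu_t(\zeta)\le\int_t^{t'}\!\!\int\Big(-\zeta\,h\cdot v+(v\cdot\nu)\,\nabla F(\nu)\cdot\nabla\zeta+F(\nu)\,\partial_r\zeta\Big)\,d\lambda_r\,dr .$$

4. ***Compatibility.** We have $\mu_t\ge P[f(t)]$ for all $t$, with $f(0)=f^0$ and $\mu_0=P[f^0]$.*

5. ***Motion of the classes.** The map $t\mapsto f(t)-f^0$ is $\frac12$-Hölder in $L^1$. Every indicator $\chi_i=\mathbf 1_{\{f=p_i\}}$ satisfies $\partial_t\chi_i+v\cdot\nabla\chi_i=0$.*

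Property 2 contains the balance of forces at junctions. Property 5 prevents a class from disappearing suddenly, which Brakke's inequality alone would allow.

**Corollary 1.** *Let $F(\xi)=\int_{S^{d-1}}|\xi\cdot u|\,\varrho(u)\,du$, with $\varrho$ smooth, even and positive. Then $F$ comes from a noise satisfying (1). Hence every partition of finite perimeter has a global flow with properties 1–5, for this $F$ and some smooth positive mobility $1/(4\kappa)$.*

In the plane this covers every smooth, uniformly convex norm.

### 4.2 The Key Inequality

For a seminorm $N$ on $\mathbb R^d$, define its *stress*

$$T[N]=\int W(z)N(z)\,dz,\qquad W=2KI+\nabla K\otimes z .$$

Let $\mathcal C$ be the cone of all these matrices. We write $(\operatorname{div}T)_i=\sum_j\partial_jT_{ij}$, and $\|\cdot\|$ denotes the total mass of a measure.

**Theorem 2.** *There is $C=C(d,K)$ with the following property. Let $T\in L^1(\mathbb R^d;\mathcal C)$ vanish outside a union of balls whose radii satisfy $\sum r_i^{d-1}\le s^{d-1}$. If $R$ and $H$ are finite measures with $\operatorname{div}(T-R)=H$, then*

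$$\|T\|\le C\big(\|R\|+s\|H\|\big).$$

No regularity is required of $R$. This matters because the smoothing scheme gives no control of the derivatives of its errors.

### 4.3 Remarks on the Proof

The rule in Definition 1 makes local disagreement asymptotically a seminorm of the displacement. Theorem 2 then keeps the risk from spreading out, which gives rectifiability. Counting crossings along lines gives quantization. Finally, a triangle inequality between two different times identifies the velocity.

Several ideas come from earlier work.

- The rule is in the spirit of Struwe's monotonicity trick.
- Lemma 1 is a form of the atomic condition of De Philippis, De Rosa and Ghiraldin (2018), and Lemma 2 is due to Allard (1986).
- The intermediate time scale in Section C.3 is from Laux and Otto (2016).
- Theorem 2 combines a Burkholder–Gundy good-$\lambda$ argument with heat flow. We recall the use of heat flow for concentrating fields from work of Gennaioli and Rindler on the vanishing mass conjecture.
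- For surfaces and $R=0$, Theorem 2 is an anisotropic Michael–Simon inequality, a subject studied by Almgren, by De Philippis and Pigati, and by Firester, Tsiamis and De Rosa. We claim no priority for that case.

## 5 CLASS-WISE BIAS AND DATA AUGMENTATION

**Corollary 2.** *In Theorem 1, every decision region $\mathcal D_i$ of finite volume satisfies*

$$|\mathcal D_i(t')|-|\mathcal D_i(t)|=\int_t^{t'}\!\!\int_{\partial^*\mathcal D_i(r)}\frac{h\cdot\nu_i}{4\kappa(\nu_i)}\,d\mathcal H^{d-1}\,dr,$$

*where $\nu_i$ is its outer normal. Moreover, $f(t)$ is constant for $t>C(d,K,\tau)\,E_0^{2/(d-1)}$.*

By Section 2.2, ideal augmented training on uniform data is itself a step of Definition 1. Alternating it with smoothed inference advances the same flow twice per round. Changing the noise within the family (1) changes $F$ and $\kappa$, but cannot prevent the collapse to one class.

## 6 CONCLUSION

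Repeated smoothing moves a multi-class partition by an anisotropic curvature flow, including past singularities. The result is asymptotic in the noise level, and its constants depend on the dimension. It does not assert uniqueness of the limit. For general noise, we have not shown that the occasional tripling of $\sigma$ can be omitted.

---

# Supplementary Materials

We pass to subsequences freely and usually omit the sequence index. Besides standard real analysis and geometric measure theory, we use one published result.

**Rectifiability Theorem** [Arroyo-Rabasa et al., 2019, Proposition 3.1]. *Let $T$ be a $d\times d$ matrix-valued measure whose divergence is a measure. Suppose that, $|T|$-almost everywhere, $dT/d|T|$ has rank at least $d-1$ and $\limsup_{r\to0}r^{1-d}|T|(B_r(x))>0$. Then $T=A(x)\mathcal H^{d-1}|_M$ for a countably $(d-1)$-rectifiable set $M$.*

## A Proofs for "The Key Inequality"

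**Lemma 1.** *The cone $\mathcal C$ is closed and convex, and $e(T):=\operatorname{tr}T/(d-1)$ is comparable to $|T|$ on it. If $T[N]\xi=0$ with $\xi\ne0$, then $N(z)=\theta|\xi\cdot z|$ for some $\theta\ge0$. Every nonzero singular element of $\mathcal C$ has rank $d-1$ and spans an extreme ray.*

*Proof.* Integration by parts gives

$$T[N]=\mathbb E\big[N(Z)I-\nabla N(Z)\otimes Z\big],$$

so $e(T[N])=\mathbb EN(Z)$. The seminorms with $\mathbb EN(Z)=1$ form a compact convex set. This proves the first sentence.

Put $a=\nabla F(\xi)=\mathbb E[Z\operatorname{sgn}(\xi\cdot Z)]$. Then $a\cdot\xi=F(\xi)$ and $|a\cdot\nabla N|\le N(a)$. Hence

$$a\cdot T[N]\xi\ge F(\xi)\big(\mathbb EN(Z)-N(a)\big)\ge0,$$

where the last step is Jensen's inequality for $Z\operatorname{sgn}(\xi\cdot Z)$.

Since $K>0$, equality forces $N$ to be linear on $\{\xi\cdot z>0\}$. As $N$ is nonnegative and even, $N=\theta|\xi\cdot z|$. If $\theta>0$, this determines $\xi$ up to a multiple, so the rank is $d-1$. Finally, two seminorms with sum $\theta|\xi\cdot z|$ both vanish on $\xi^\perp$, so both are multiples of $|\xi\cdot z|$. ∎

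**Lemma 2 (Allard).** *Let $u_k\ge0$ be bounded in $L^1(\mathbb R^m)$, with $\nabla u_k=\operatorname{div}X_k+H_k$. Suppose that all terms are supported in a fixed ball, $\|X_k\|\to0$ and $\sup\|H_k\|<\infty$. Then $(u_k)$ is precompact in $L^1$.*

*Proof.* After a sufficiently fine mollification, all terms are smooth. Write $u_k=w_k+y_k$, where $w_k=\Delta^{-1}\operatorname{div}\operatorname{div}X_k$ and $y_k=\Delta^{-1}\operatorname{div}H_k$.

The $y_k$ are convolutions of bounded measures with a fixed locally integrable kernel, so they are precompact in $L^1_{\rm loc}$. The $w_k$ tend to zero in distributions, and also in measure by the weak $(1,1)$ estimate. Since $w_k^-\le|y_k|$, we get $w_k^-\to0$ in $L^1_{\rm loc}$. Testing $|w_k|=w_k+2w_k^-$ against cutoffs gives $w_k\to0$ in $L^1_{\rm loc}$. ∎

**Proof of Theorem 2.** Suppose that the theorem fails. Mass-preserving dilations leave $\|R\|$ and $s\|H\|$ unchanged. So there is a sequence with $e=e(T)$ and

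$$\int e=1,\qquad\|H\|\le1,\qquad\|R\|\le\delta,\qquad\sum r_i^{d-1}\le\delta,\qquad\delta\to0 .$$

Let $x_i$ be the centers of the balls, and define

$$b=e+|H|+\delta^{-1}|R|+\delta^{-1}\sum_i r_i^{-1}\mathbf 1_{B(x_i,2r_i)},\qquad U=(T-R,\ e).$$

Then $\|b\|\le C$ and $|U|\le Cb$. A subscript $t$ denotes the heat extension.

*Step 1: a level at which the direction barely changes.* We have

$$(\partial_t-\Delta)\frac{|U_t|^2}{b_t}=-2b_t\Big|\nabla\frac{U_t}{b_t}\Big|^2 .$$

Put $Q=b_t|\nabla(U_t/b_t)|+|H_t|$. Integrating the identity and using $|H_t|\le b_t$ gives $\int_0^1\!\int Q^2/b_t\le C$.

Choose integers $J\to\infty$ with $2^J\delta\to0$. For some $M\in\{1,2,4,\dots,2^{J-1}\}$, the band $\mathcal B=\{(x,t):0<t<1,\ M<e_t(x)<2M\}$ satisfies

$$\iint_{\mathcal B}Q^2/b_t\le C/J. \tag{3}$$

Define $\beta\in C^{1,1}$ by $\beta(r)=r$ on $[0,M]$, $\beta''=-1/M$ on $(M,2M)$, and $\beta'=0$ on $[2M,\infty)$. Then

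$$(\partial_t-\Delta)\beta(e_t)=\Lambda:=M^{-1}|\nabla e_t|^2\mathbf 1_{\mathcal B}.$$

Initially, $\int\beta(e)\le2M|\{T\ne0\}|\le CM\delta\to0$. At time $1$ we have $e_1\le1$, so $\int\beta(e_1)=1$. Thus $\iint\Lambda\to1$.

*Step 2: a point with controlled surroundings.* Let

$$O=\{y:\ b(B(y,r))>AMr^d\text{ for some }r>0\}.$$

The maximal inequality gives $|O|\le C/(AM)$. Put $q=C_0M\mathbf 1_O$, where $C_0=C_0(d)$ is chosen so that $q_t(x)\ge2M>\sup\beta$ whenever $B(x,\sqrt t)\subset O$. By Kato's inequality,

$$(\partial_t-\Delta)\big(q_t-\beta(e_t)\big)_+\le-\Lambda\,\mathbf 1_{\{q_t>\beta(e_t)\}} .$$

The set where $B(x,\sqrt t)\subset O$ therefore has $\Lambda$-mass at most $\int q\le C/A$. Fix $A$ so that this is at most $1/2$.

At every other point of $\mathcal B$ there is $y\in B(x,\sqrt t)\setminus O$. Consequently,

$$b\big(B(x,\rho\sqrt t)\big)\le CM(\rho\sqrt t)^d\quad(\rho\ge1),\qquad b_t(x)\le CM. \tag{4}$$

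These points have $\Lambda$-mass at least $1/3$. By (3) and (4), one of them has $\nabla e_t\ne0$ and $Q^2\le CJ^{-1}|\nabla e_t|^2$. Fix this point $(x,t)$.

*Step 3: the stress there is almost singular.* We have $|\nabla U_t-(U_t/b_t)\otimes\nabla b_t|\le Q$. The last component gives $|\nabla e_t|\le|\nabla b_t|+Q$, so $Q=o(|\nabla b_t|)$. Taking the divergence in the first component gives

$$\big|b_t^{-1}(T_t-R_t)\nabla b_t\big|\le CQ=o(|\nabla b_t|).$$

Also $|R_t|\le\delta b_t$ and $b_t\le Ce_t$. Hence $T_t(x)/e_t(x)$ converges to a singular matrix $T_*\in\mathcal C$ with $e(T_*)=1$.

The matrix $T_t(x)/e_t(x)$ is the barycenter of $T/e$, weighted by $e$ times the heat kernel. A probability measure on a compact convex set whose barycenter is an extreme point is a point mass. By Lemma 1, therefore,

$$|T-eT_*|_t(x)=o(M). \tag{5}$$

*Step 4: contradiction.* Put $\tilde e(z)=e(x+\sqrt t\,z)/M$. By (4) and (5), on every bounded set $T_*\nabla\tilde e$ is the sum of a bounded measure and the divergence of a measure of mass $o(1)$.

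Take the last coordinate along $\ker T_*$. Since $T_*$ has rank $d-1$, the first $d-1$ derivatives of $\tilde e$ have the same form. For $0\le\zeta\in C_c^\infty(B_\rho)$, Lemma 2 shows that $u=\int\zeta\tilde e\,dz_d$ is precompact in $L^1(\mathbb R^{d-1})$.

Consider the balls $B(x_i,r_i)$ that meet $B(x,\rho\sqrt t)$. If one of them had $r_i\ge(\rho+1)\sqrt t$, its double would contain $y$. The density of $b$ near $y$ would then be at least $1/\delta\gg M$, contradicting $y\notin O$. So all these balls are smaller, and (4) gives, for their radii,

$$\sum r_i^{d-1}\le C_\rho\,\delta M\,t^{d/2}=o\big(t^{(d-1)/2}\big).$$

Thus $|\{u\ne0\}|\to0$, and precompactness gives $u\to0$ in $L^1$.

It follows that $\tilde e\to0$ in $L^1_{\rm loc}$. With the growth bound (4), this gives $e_t(x)/M\to0$, contradicting $(x,t)\in\mathcal B$. ∎

## B Proofs for "The Shrinking Law": A Fixed Time

From now on, constants may depend on $d$, $K$, the labels and $E_0$. On labels, $|p-q|$, $|p-q|^2$ and $\tau(p,q)$ are comparable. For classifiers $f,\hat f$, put

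$$g(x,z)=\frac{\tau(f(x),f(x+\sigma z))}{\sigma},\qquad\hat g(x,z)=\frac{\tau(\hat f(x),f(x+\sigma z))}{\sigma}.$$

Let $G(z)$ and $\hat G(z)$ be their integrals in $x$. Note that $|\hat g(x,z)-g(x,z)|\le\hat g(x,0)$.

The function $G$ is even and subadditive. Averaging $G(z)\le G(y)+G(z-y)$ over $y\in B_\rho$ gives

$$\sup_{B_\rho}G\le C\operatorname{avg}_{B_{2\rho}}G. \tag{6}$$

Hence $\mathcal R_\sigma(f)\le E_0$ implies $G(z)\le C(1+|z|)$. This bound justifies the passages to the limit against Schwartz weights below.

Call $(f,\sigma)$ *$\varepsilon$-balanced* if $\mathcal R_\sigma(f)\le E_0$ and $\mathcal R_\sigma(f)-\mathcal R_{3\sigma}(f)\le\varepsilon$.

**Lemma 3.** *Let $(f,\sigma)$ be $\varepsilon$-balanced, and put $\omega=(\mathbb E\hat G(Z)-\mathcal R_\sigma(f))_+$. Then*

$$a(x,z):=\hat g(x,z)+\hat g(x,-z)-g(x-\sigma z,2z)\ge0,\qquad\mathbb E\!\int a(x,Z)\,dx\le2\omega+3\varepsilon. \tag{7}$$

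*For $0<\rho\le1$,*

$$\sup_{B_\rho}G\le C(\rho+\rho^{-d}\varepsilon),\qquad\hat G(0)\le C\big(\rho+\rho^{-d}(\omega+\varepsilon)\big). \tag{8}$$

*If $\varepsilon_k\to0$, $0\le\zeta_k\le1$ and $\sigma_k\operatorname{Lip}\zeta_k\to0$, then a subsequence of the functions $z\mapsto\int\zeta_kg_k(x,z)\,dx$ converges locally uniformly to a seminorm.*

*Proof.* Nonnegativity in (7) is the triangle inequality. Since $G(3z)\le G(2z)+G(z)$, balance gives $\mathbb E[2G(Z)-G(2Z)]\le3\varepsilon$. This proves (7).

The integrand $2G(z)-G(2z)$ is nonnegative, so

$$\operatorname{avg}_{B_\rho}G\le\tfrac12\operatorname{avg}_{B_{2\rho}}G+C\rho^{-d}\varepsilon .$$

Iterating and using (6) gives the first bound in (8). For the second, average the following over $z\in B_\rho$:

$$2\hat G(0)\le\hat G(z)+\hat G(-z)+2G(z)=\int a(x,z)\,dx+G(2z)+2G(z).$$

Finally, $|g(x,z+z')-g(x,z)|\le g(x+\sigma z,z')$. By (8), the functions in the last assertion are asymptotically equicontinuous. Translating $\zeta_k$ by $\sigma_kz$ changes it by $o(1)$, so a limit $N$ is even and subadditive. By (7) with $\hat f=f$, we have $N(2z)=2N(z)$. Thus $N(rz)\le rN(z)$ for dyadic rationals $r>0$, and then for all $r>0$. Applying this also to $1/r$ gives homogeneity. ∎

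**Proposition 1.** *Let $(f_k,\sigma_k)$ be $\varepsilon_k$-balanced, with $\varepsilon_k,\sigma_k\to0$. Suppose that $T_k(x)=\int W(z)g_k(x,z)\,dz$ satisfies, for all $X\in C_c^\infty$,*

$$\Big|\int T_k:\nabla X\Big|\le C\|X\|_\infty+o(1)\|\nabla X\|_\infty+C\sigma_k\|\nabla^2X\|_\infty. \tag{9}$$

*Then, along a subsequence and locally uniformly in $z$,*

$$g_k(\cdot,z)\,dx\rightharpoonup\theta\,|\nu\cdot z|\,\mathcal H^{d-1}|_M,$$

*where $M$ is countably rectifiable with normal $\nu$, and $\theta\in\Theta$ almost everywhere.*

*Proof.* By the Hahn–Banach theorem, (9) gives

$$\operatorname{div}(T_k-R_k)=H_k+\sigma_k\operatorname{div}\operatorname{div}Q_k,\qquad\|R_k\|\to0,\quad\|H_k\|+\|Q_k\|\le C. \tag{10}$$

Let $\mu_k=\mathbb Eg_k(\cdot,Z)\,dx\rightharpoonup\mu$. Apply Lemma 3 to a countable dense family of cutoffs, and the Radon–Nikodym theorem for rational $z$. This gives $g_k(\cdot,z)\,dx\rightharpoonup N_x(z)\mu$, where the $N_x$ are seminorms with $\mathbb EN_x(Z)=1$. Thus $T_k\rightharpoonup T=T[N_x]\mu$, and $\operatorname{div}T$ is a finite measure.

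*Step 1: averaged stresses are close to the cone.* Let $\rho$ be a smooth probability density supported in $B_1$. We claim that

$$\lim_{L\to\infty}\limsup_k\int\operatorname{dist}(T_k*\rho_{L\sigma_k},\mathcal C)=0. \tag{11}$$

It suffices to treat an arbitrary sequence $L_k\to\infty$. Fix $B$ in the polar cone of $\mathcal C$. Then

$$\int(B:T_k*\rho_{L_k\sigma_k})_+=\int\zeta_k\,B:T_k,$$

where $\zeta_k$ is an indicator function mollified at scale $L_k\sigma_k$. By Lemma 3, every subsequential limit of the right side has the form $B:T[N]\le0$.

For each $\eta>0$, a finite net $(B_i)$ in the unit ball of the polar cone gives $\operatorname{dist}(S,\mathcal C)\le\eta|S|+\sum_i(B_i:S)_+$ for all matrices $S$. This proves (11).

*Step 2: a lower bound at the noise scale.* Call $x$ *isolated* if its label occupies less than a quarter of $B(x,\sigma)$. At such a point, both $f(x\pm\sigma z)$ differ from $f(x)$ for at least half of the $z\in B_1$. By the strict triangle inequality and (7) with $\hat f=f$, the isolated points have volume $O(\varepsilon\sigma)$.

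Suppose that $x$ and $x+\sigma z$ are not isolated and have different labels, with $|z|\le L$. Since $K>0$, the point $x$ belongs to

$$\Omega_k=\{x:\ \mu_k(B(x,\sigma))\ge c_L\sigma^{d-1}\}$$

for a suitable $c_L>0$. Therefore

$$\limsup_k\int_{\Omega_k^c}|T_k|\le C\int_{|z|>L}|W(z)|(1+|z|)\,dz. \tag{12}$$

*Step 3: rectifiability.* Let $T_k^L$ be the nearest-point projection of $(T_k\mathbf 1_{\Omega_k})*\rho_{L\sigma}$ onto $\mathcal C$. By (10)–(12),

$$\operatorname{div}(T_k^L-R_k^L)=H_k*\rho_{L\sigma},$$

where $|R_k^L|+|T_k^L-T_k*\rho_{L\sigma}|$ converges weakly to a measure $\pi_L$, and $\|\pi_L\|\to0$ as $L\to\infty$. The term $Q_k$ contributes $O(1/L)$ to $R^L_k$. Let $\bar H$ be the weak limit of $|H_k|$.

Take concentric balls $B_r\subset B_{2r}\subset B_{4r}$. A maximal $2\sigma$-separated subset of $\Omega_k$ gives a cover of $\{T_k^L\ne0\}\cap B_{2r}$ by balls of radius $(L+2)\sigma$. For large $k$, this cover has $\sum r_i^{d-1}\le C_L\mu_k(B_{3r})$.

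Apply Theorem 2 to $\zeta T_k^L$, where $\zeta$ is a cutoff between $B_r$ and $B_{2r}$. Letting $k\to\infty$ gives

$$\mu(B_r)\le C\pi_L(B_{4r})+C_L\Big(\frac{\mu(B_{4r})}{r^{d-1}}\Big)^{\frac1{d-1}}\big(\mu+\pi_L+r\bar H\big)(B_{4r}). \tag{13}$$

At $\mu$-almost every center, $\pi_L$ and $\bar H$ have finite derivatives with respect to $\mu$. Also $\liminf_{r\to0} r^{-d}\mu(B_r)>0$, so there are arbitrarily small radii with $\mu(B_{4r})\le5^d\mu(B_r)$.

If the upper $(d-1)$-density of $\mu$ vanishes at such a center, then (13) gives $d\pi_L/d\mu\ge c$ there, with $c$ independent of $L$. These centers have measure at most $C\|\pi_L\|$ for every $L$, so they form a null set.

Lemma 1 and the Rectifiability Theorem now show that $T=A(x)\mathcal H^{d-1}|_M$. At almost every point of $M$, the blow-up of $T$ is a divergence-free constant matrix on the tangent plane. Hence $T[N_x]\nu=0$. By Lemma 1, the limit has the stated form for some $\theta>0$.

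*Step 4: quantization.* Blow up at a typical point of $M$ and take a diagonal sequence. Choose coordinates with $\nu=e_d$. We may then assume that $\sigma\to0$, that (10) holds locally, and that

$$g_k(\cdot,z)\,dx\rightharpoonup\theta|z_d|\,\mathcal H^{d-1}|_{\{x_d=0\}} \tag{14}$$

locally uniformly in $z$, with $\theta$ constant. We may also assume that $\int(1+|z|)|W|g_k\,dz$ has locally bounded mass. These bounds survive the blow-up because a Radon measure has finite upper $(d-1)$-density $\mathcal H^{d-1}$-almost everywhere.

Fix $\eta\in C_c^\infty(\mathbb R;[0,1])$ equal to $1$ near $0$. Put

$$A(x',z)=\int\eta(r)\,g_k((x',r),z)\,dr,\qquad A^s=A(\cdot,se_d).$$

Write $\approx$ for a difference that tends to zero in $L^1_{\rm loc}(\mathbb R^{d-1})$.

By (14), $g_k(\cdot,y)\to0$ in $L^1_{\rm loc}$ whenever $y_d=0$. For such $y$, the triangle inequality gives

$$A(\cdot+\sigma y,z)\approx A(\cdot,z)\approx A^{|z_d|}. \tag{15}$$

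For $s,s'>0$ we have $A^{s+s'}\le A^s+A^{s'}$, up to an $L^1_{\rm loc}$ error $O(\sigma)$. Both sides have the same weak limit, so $A^{s+s'}\approx A^s+A^{s'}$. Thus $A^s\approx sA^1$ for rational $s$. By (14) and the triangle inequality, this extends to all $s>0$. Consequently,

$$\int\eta\,T_k\,dx_d\approx A^1\,T[\,|z_d|\,].$$

By (15), we can choose $L_k\to\infty$ so slowly that mollifying $A^1$ at scale $L_k\sigma$ changes it by $o(1)$ in $L^1_{\rm loc}$. Integrate (10) against $\eta(x_d)$, mollify at this scale, and multiply by a cutoff. The first $d-1$ columns of $T[\,|z_d|\,]$ are independent, so Lemma 2 applies. It gives

$$A^1\to\theta\quad\text{in }L^1_{\rm loc}. \tag{16}$$

Now sample the vertical line through $x'$ at the points $r_j=\sigma(j+u)$, and put

$$I(u)=\sum_j\eta(r_j)\,\tau\big(f(x',r_j),f(x',r_{j+1})\big).$$

Then $\int_0^1I(u)\,du=A^1$. For $0<s<1$, form the same sum over the union of the grids with offsets $u$ and $u+s$. Its mean over $u$ is $A^s+A^{1-s}\approx A^1$. Up to an integrated error $O(\sigma)$, it dominates both $I(u)$ and $I(u+s)$.

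Hence $\int_0^1|I(u+s)-I(u)|\,du\approx0$. Integrating in $s$ gives $\int_0^1|I(u)-A^1|\,du\approx0$.

The terms of $I(u)$ with $\eta=1$ sum to an element of $\Theta$. By (14), the other terms have vanishing integral. So $\operatorname{dist}(A^1,\Theta)\approx0$. Since $\Theta$ is closed, (16) gives $\theta\in\Theta$. ∎

## C Proofs for "The Shrinking Law": The Evolution

### C.1 One Step

Every component $w$ of $\nabla K$ or of $zK$ has the form $\phi*\tilde\phi$ with $\tilde\phi$ odd and Schwartz. Indeed, $\nabla K=\phi*\nabla\phi$ and $zK=\phi*(2z\phi)$. For such a $w$ and $\psi\in C_c^1$, define the antisymmetric form

$$B^w_\psi(u,u')=-\sigma^{-2}\iint\psi\big(\tfrac{x+y}2\big)\,w_\sigma(y-x)\,u(x)\cdot u'(y)\,dx\,dy .$$

When $w$ and $\psi$ are vectors, we sum over components. Since $w$ is odd, classifiers satisfy

$$B^w_\psi(\hat f,f)=\sigma^{-1}\iint\psi(x+\sigma z/2)\,w(z)\,\hat g(x,z)\,dx\,dz. \tag{17}$$

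Write $w_\sigma$ as a convolution, and move $\psi$ to the intermediate point of that convolution. This gives

$$|B^w_\psi(u,u')|\le\sigma^{-2}\|\phi_\sigma*u\|_2\,\|\psi\,(\tilde\phi_\sigma*u')\|_2+C\sigma^{-1}\|u\|_1\|u'\|_\infty\|\nabla\psi\|_\infty. \tag{18}$$

Since $\tilde\phi$ has mean zero, we also have

$$\sigma^{-1}|\tilde\phi_\sigma*f(x)|^2\le C\int|\tilde\phi(z)|\,g(x,z)\,dz. \tag{19}$$

Now let $\mathcal R_\sigma(f)\le E_0$, $\hat f=S_\sigma f$ and $u=\hat f-f$. Define

$$D=\sigma^{-3}\|\phi_\sigma*u\|_2^2,\qquad e_\sigma[f]=\mathbb E\hat g(\cdot,Z),\qquad\hat T=\int W\hat g\,dz,$$

$$J^w(\psi)=B^w_\psi(\hat f,f)=B^w_\psi(u,f).$$

**Lemma 4.** *We have $\|u\|_1\le C\sigma$ and $\mathcal R_\sigma(\hat f)+\sigma^2D\le\mathcal R_\sigma(f)$. If $(f,\sigma)$ is $\varepsilon$-balanced, then $\|u\|_1\le C\varepsilon^{1/(d+1)}\sigma$. For smooth, compactly supported $X$, $Y$ and $\zeta\ge0$, and small $\sigma$,*

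$$J^{\nabla K}(X)=\tfrac12\int\hat T:\nabla X+O(\sigma\|\nabla^2X\|_\infty), \tag{20}$$

$$\int\zeta\,\frac{e_\sigma[\hat f]-e_\sigma[f]}{\sigma^2}\le\int\hat T:\nabla(\zeta Y)+\tfrac12\iint\zeta\,(Y\cdot\nabla^2K\,Y)\,\hat g+J^{zK}(\nabla\zeta)+O_{\zeta,Y}(\sigma), \tag{21}$$

$$\int\zeta\,e_{3\sigma}[f]\le\int\zeta\,e_\sigma[f]+C\sigma\|\nabla\zeta\|_\infty. \tag{22}$$

*Proof.* By optimality, $u\cdot K_\sigma*f\ge0$. Where $u\ne0$, this gives $1-f\cdot K_\sigma*f\ge1-|f+\hat f|/2\ge c$. Hence $\|u\|_1\le C\sigma$. Also,

$$\mathcal R_\sigma(f)-\mathcal R_\sigma(\hat f)=\sigma^{-1}\int\big(2u\cdot K_\sigma*f+u\cdot K_\sigma*u\big)\ge\sigma^2D .$$

In the balanced case, apply (8) with $\omega=0$ and $\rho=\varepsilon^{1/(d+1)}$.

The function $e_\sigma[f]$ is a minimum of finitely many smooth functions. Almost everywhere, its gradient is that of the active one, so $\sigma\nabla e_\sigma[f]=-\int\nabla K\,\hat g\,dz$. Therefore

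$$\iint X(y)\cdot\nabla K(z)\,\hat g(y,z)=\sigma\iint\operatorname{div}X(y)\,K(z)\,\hat g(y,z). \tag{23}$$

Expanding $X(y+\sigma z/2)$ in (17) and using (23) proves (20).

For (21), put $\Psi(x)=x+\sigma^2Y(x)$. Use $f\circ\Psi^{-1}$ as a competitor in the minimum that defines $e_\sigma[\hat f]$. With $x=y+\sigma z$, a change of variables gives

$$\int\zeta\,e_\sigma[\hat f]\le\iint\zeta(\Psi(x))\,\det\nabla\Psi(x)\,K(z+\sigma Y(x))\,\hat g(y,z)\,dy\,dz .$$

Expand about $y$. Up to $O(\sigma^3)$ times a rapidly decreasing function of $z$, the factor in front of $\hat g$ is

$$\zeta K+\sigma\big[Kz\cdot\nabla\zeta+\zeta Y\cdot\nabla K\big]+\sigma^2\Big[K\operatorname{div}(\zeta Y)+\nabla K\cdot\nabla(\zeta Y)z+\tfrac12Kz\cdot\nabla^2\zeta\,z+\tfrac12\zeta\,Y\cdot\nabla^2K\,Y\Big].$$

Apply (23) with $X=\zeta Y$. By (17), the terms $Kz\cdot\nabla\zeta$ and $\frac12Kz\cdot\nabla^2\zeta\,z$ together contribute $\sigma^2J^{zK}(\nabla\zeta)+O(\sigma^3)$. This proves (21).

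For (22), use $\hat f$ as the competitor. Apply the triangle inequality along the chain $\hat f(y)$, $f(y+\sigma Z)$, $\hat f(y+2\sigma Z)$, $f(y+3\sigma Z)$, and use that $K$ is even. ∎

### C.2 Compactness

We work on a bounded time interval and diagonalize at the end. An *epoch* is a maximal run of steps with the same $\sigma$. The distinct levels sum to at most $2\bar\sigma$, so errors of size $O(\sigma)$ per epoch are negligible. Lemma 4 gives

$$\int D\,dt\le E_0,\qquad\sup_n\sigma_n^{-1}\|u_n\|_1\to0. \tag{24}$$

In particular, $g$ and $\hat g$ have the same limits. By (18) and (19),

$$|J^w(\psi)|\le CD^{1/2}\|\psi\|_\infty+o(1)\|\nabla\psi\|_\infty. \tag{25}$$

*The measures.* By (21) with $Y=0$, (22) and (25), the function $t\mapsto\int\zeta\,e_{\sigma_n}[f^n]$ has uniformly bounded variation. Helly's theorem gives limits $\mu_t$ for every $t$.

By Fatou's lemma, almost every $t$ admits a subsequence on which $D(t)$ is bounded. Along any such subsequence, (20), (24) and (25) imply (9). Proposition 1 gives **property 1**.

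The limit in Proposition 1 is determined by $\mu_t$, so it does not depend on the subsequence. Use dominated convergence on $\{D\le L\}$, whose complement has measure at most $E_0/L$. With $\lambda=\lambda_t\,dt$, this gives

$$g(\cdot,z)\,dx\,dt\rightharpoonup|\nu\cdot z|\,\lambda. \tag{26}$$

*The classifiers.* For $m$ steps within one epoch, the Cauchy–Schwarz inequality gives

$$\|\phi_\sigma*(f^{n+m}-f^n)\|_2^2\le m\sigma\sum_{j<m}\sigma^2D_{n+j}. \tag{27}$$

Also $|\phi_\sigma*f-f|^2\le C\sigma\int|\phi|\,g\,dz$.

Given $\alpha>0$, split each epoch into blocks of $m=\lceil\alpha/\sigma\rceil$ steps. Apply these two bounds to each block, sum, and average over the $m$ offsets of the blocks. For $0\le\zeta\le1$ this yields

$$\int\zeta\,|f(t')-f(t)|\le C(\alpha+\bar\sigma)\int_t^{t'}D+\frac C\alpha\int_t^{t'}\!\!\iint\zeta\,|\phi|\,g+C\bar\sigma. \tag{28}$$

With $\zeta=1$ and $\alpha=|t'-t|^{1/2}$, this is the Hölder bound up to $O(\bar\sigma)$. In space, $\|f^n(\cdot+y)-f^n\|_1\le C(\sigma+|y|)$. The Kolmogorov–Riesz and Arzelà–Ascoli arguments give convergence in $L^1_{\rm loc}$ for every $t$.

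Pass to the limit in (28) and sum over short time intervals. For every space-time cutoff $0\le\psi\le1$, the limit satisfies $\int\psi\,d|\partial_tf|\le C\alpha+C\alpha^{-1}\lambda(\psi)$. Since $\alpha$ is arbitrary,

$$|\partial_tf|\ll\lambda. \tag{29}$$

The difference quotient of $\tau(p_j,f^n(\cdot))$ in direction $z$ is bounded by $g(\cdot,z)$. Every limit of $g(\cdot,z)\,dx$ at time $t$ therefore dominates $|z\cdot\nabla\tau(p_j,f(t))|$. On $\Sigma_{ij}$, this measure has density $\tau(p_i,p_j)|\nu\cdot z|$. Integrating against $K$ gives $\mu_t\ge P[f(t)]$. At $t=0$ equality holds, because $\|\mu_0\|\le E_0$. This is **property 4**.

### C.3 Identification of the Velocity

**Lemma 5.** *There is a normal field $v\in L^2(\lambda)$ such that, for every space-time test field $X$,*

$$\int J^{\nabla K}(X)\,dt\to-2\int\kappa(\nu)\,v\cdot X\,d\lambda,\qquad\int J^{zK}(X)\,dt\to\int(v\cdot\nu)\,\nabla F(\nu)\cdot X\,d\lambda .$$

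*Proof.* Let $s\in(0,1)$ run through a sequence tending to zero, and put $m=\lceil s/\sigma\rceil$. At step $n$, let $g^s$ be the function $\hat g$ formed from the pair $(f^{n+m},f^n)$. If these steps do not lie in one epoch, put $g^s=g$. The exceptional times have measure $O(\bar\sigma)$.

For $j\le m$, the pair $(f^{n+j},f^n)$ within an epoch satisfies

$$\mathbb E\hat G(Z)=\tfrac12\mathcal R_\sigma(f^n)+\tfrac12\mathcal R_\sigma(f^{n+j})+\tfrac1{2\sigma}\|\phi_\sigma*(f^{n+j}-f^n)\|_2^2 .$$

By (27), its excess $\omega$ from Lemma 3 therefore obeys

$$\int\omega\,dt\le Cs^2+o(1). \tag{30}$$

*Step 1: the shape of the limit.* As in Lemma 3, $g^s(\cdot,z)\,dx\,dt\rightharpoonup\Gamma_z$ locally uniformly in $z$. The triangle inequality and (26) give

$$|\Gamma_z-\Gamma_{z'}|\le|\nu\cdot(z-z')|\,\lambda\le\Gamma_z+\Gamma_{z'}. \tag{31}$$

So the part of $\Gamma_z$ that is singular with respect to $\lambda$ does not depend on $z$. The density of the remaining part is $\gamma(\nu\cdot z)$, where $\gamma$ is a 1-Lipschitz function that depends on $(x,t)$.

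The function $\gamma(r)-|r|$ is nonincreasing in $|r|$ on each half-line. By (31), its values at a positive point and at a negative point have nonnegative sum. Let $c_s$ be its limit at $+\infty$. Then

$$\gamma(r)=|r|+c_s\operatorname{sgn}r+q(r),$$

where $q\ge0$ is nonincreasing in $|r|$ on each half-line.

The weak limit of the function $a$ in (7) is $\Gamma_z+\Gamma_{-z}-2|\nu\cdot z|\lambda$. Thus (7) and (30) give $\int\mathbb Eq(\nu\cdot Z)\,d\lambda\le Cs^2$.

The density of $\nu\cdot Z$ is bounded below on $[-1,1]$. By the monotonicity of $q$, it follows that $\int|w(z)|\,q(\nu\cdot z)\,dz\le C\,\mathbb Eq(\nu\cdot Z)$.

Since $w$ is odd, the singular part cancels, and $s^{-1}\int w(z)\Gamma_z\,dz=I_s^w\lambda$ for a density $I_s^w$. We have

$$\int\nabla K\operatorname{sgn}(\nu\cdot z)\,dz=-2\kappa(\nu)\nu,\qquad\int zK\operatorname{sgn}(\nu\cdot z)\,dz=\nabla F(\nu).$$

Hence, with errors measured in $L^1(\lambda)$,

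$$I_s^{\nabla K}=-2\kappa(\nu)\,\frac{c_s}s\,\nu+O(s),\qquad I_s^{zK}=\frac{c_s}s\,\nabla F(\nu)+O(s). \tag{32}$$

*Step 2: comparison with single steps.* By (17), $\int\psi I_s^w\,d\lambda$ is the limit of the time integral of

$$\frac1mB^w_\psi(f^{n+m},f^n)=\frac1m\sum_{j<m}B^w_\psi(u_{n+j},f^n). \tag{33}$$

By (18), (19), (24) and (26), this limit is at most $C\|\psi\|_{L^2(\lambda)}$ in absolute value. So $I_s^w$ is bounded in $L^2(\lambda)$, uniformly in $s$.

The $j$-th summand in (33) differs from $J^w_{n+j}(\psi)$ by $B^w_\psi(u_{n+j},f^n-f^{n+j})$. By (18), this difference is at most

$$C_\psi D_{n+j}^{1/2}\big(\sigma^{-1}\|f^{n+j}-f^n\|_1\big)^{1/2}+o(1).$$

Apply (8) with $\rho=s^{1/d}$, together with (30). The time integral of the quantity in parentheses is then at most $Cs^{1/d}+o(1)$. By (25), the ends of the epochs and the time shifts of $\psi$ contribute $o(1)$. Therefore

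$$\limsup\Big|\int J^w(\psi)\,dt-\int\psi I_s^w\,d\lambda\Big|\le C_\psi s^{1/(2d)}. \tag{34}$$

Let $v$ be a weak $L^2(\lambda)$ limit of $-I_s^{\nabla K}/(2\kappa)$ as $s\to0$. By (32), $v$ is normal and $I_s^{zK}\rightharpoonup(v\cdot\nu)\nabla F(\nu)$. Now (34) proves the lemma. ∎

### C.4 Completion of the Proof of Theorem 1

We have $T[\,|\nu\cdot z|\,]=F(\nu)I-\nu\otimes\nabla F(\nu)$. Pass to the limit in (20), using (26) and Lemma 5. This gives **property 2** with $h=4\kappa(\nu)v$.

Next, sum (21) over the steps between $t$ and $t'$, allowing $\zeta$ and $Y$ to depend smoothly on time. Use (22) at each tripling. By (24) and (25), Lemma 5 remains valid with sharp cutoffs in time. Since

$$\int\nabla^2K(z)\,|\nu\cdot z|\,dz=2\kappa(\nu)\,\nu\otimes\nu,$$

we obtain

$$\mu_{t'}(\zeta)-\mu_t(\zeta)\le\int_t^{t'}\!\!\int\Big(\zeta\big[-h\cdot Y+\kappa\,(Y\cdot\nu)^2\big]+(v\cdot\nu)\nabla F\cdot\nabla\zeta+F\,\partial_r\zeta\Big)\,d\lambda_r\,dr. \tag{35}$$

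Let $Y\to2v$ in $L^2(\lambda)$. The square bracket tends to $-h\cdot v$, which proves **property 3**.

Finally, put $\mu=\mu_t\,dt$ and $b=(v\cdot\nu)\nabla F(\nu)/F(\nu)$. By (35) with $Y=0$, the space-time divergence of $(b,1)\mu$ is nonpositive. It is therefore a Radon measure.

Let $\Sigma$ be the space-time reduced boundary of $\{f=p_i\}$. By (29) and property 4, $\mathcal H^d|_\Sigma\ll\mu$. So at $\mathcal H^d$-almost every point of $\Sigma$, the blow-up of $(b,1)\mu$ is a positive multiple of the constant vector $(b,1)$ on the tangent plane.

At almost every such point, the divergence has finite upper $d$-density, so the blow-up is divergence free. Thus $(b,1)$ is tangent to $\Sigma$. In other words,

$$\partial_t\chi_i+b\cdot\nabla\chi_i=0 .$$

For almost every $t$, the measure $\nabla\chi_i(t)$ is carried by $M_t$ and is parallel to $\nu$. Since $\nabla F(\nu)\cdot\nu=F(\nu)$, we have $b\cdot\nu=v\cdot\nu$. This proves **property 5**. ∎

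## D Proofs of the Corollaries

**Proof of Corollary 1.** Call $\int|\xi\cdot z|K(z)\,dz$ the *tension* of a kernel $K$. Choose $0\le a\in C_c^\infty(1,2)$ with $\int a(r)r^d\,dr=1$. Put

$$K_1(z)=\varrho(z/|z|)\,a(|z|),\qquad K_2(z)=a(|z|).$$

Then $K_1$ has tension $F$.

Choose $a_j>0$ with $a_j=O(2^{-Nj})$ for every $N$. By a diagonal argument, they can decay so slowly that every derivative of the Fourier transforms $\widehat K_1$ and $\widehat K_2$, including order zero, is $O(m)$, where

$$m(\xi)=\sum_{j\ge0}a_je^{-4^{-j}|\xi|^2}.$$

This function is the Fourier transform of a positive radial Schwartz function $K_3$. Set

$$K=K_1+A\,(K_3)_s-c_0As\,K_2,$$

with $c_0$ chosen so that the tensions of the last two terms cancel.

Take $A$ large and then $s$ small. Then $K>0$ and $\widehat K(\xi)\ge\frac12A\,m(s\xi)$. Also $|\partial^\alpha\widehat K|\le C_\alpha(1+|\xi|)^{|\alpha|}\widehat K$ for every $\alpha$. Hence $\widehat K^{1/2}$ is Schwartz. Normalize the mass of $K$, and dilate it to restore the tension. The resulting kernel satisfies (1), and Theorem 1 applies. ∎

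**Proof of Corollary 2.** The volume formula follows by testing property 5 with cutoffs that increase to $1$.

Put $m(t)=\|\mu_t\|$. For almost every $t$, the measure $T[\,|\nu\cdot z|\,]\lambda_t$ is $\mathcal C$-valued and has divergence $h\lambda_t$. By property 1, we may take $M_t$ with $\mathcal H^{d-1}(M_t)\le Cm(t)$.

Take a compact subset of $M_t$ that carries nearly all the mass. Cover it by finitely many open balls with $\sum r_i^{d-1}\le Cm(t)$. Put the remaining mass into $R$, mollify finely, and apply Theorem 2. With the Cauchy–Schwarz inequality, this gives

$$m\le Cm^{\frac1{d-1}}\int|h|\,d\lambda_t\le Cm^{\frac1{d-1}+\frac12}\Big(\int h\cdot v\,d\lambda_t\Big)^{1/2},$$

where $C$ does not depend on $E_0$.

Let $\zeta$ increase to $1$ in property 3. Then $m$ is nonincreasing, and $(m^{2/(d-1)})'\le-c$ at almost every time at which $m>0$. Hence $m(t)=0$ for $t>CE_0^{2/(d-1)}$. By property 4, $f(t)$ is then constant. ∎
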